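# Almost Global Stability of Low-Gain Geometric Control for Underactuated Aerial Vehicles with Arbitrary Spurious Forces

Claude

*Autonomous unpublished manuscript*

**Abstract—** On many aerial platforms a control moment cannot be produced without a lateral *spurious force*. We study a rigid body with one thrust and three moment inputs, all unconstrained, with arbitrary inertia and arbitrary linear force–moment coupling. For the geometric hovering law of Michieletto, Ryll and Franchi we prove local exponential stability under one explicit gain inequality. Every platform can meet this inequality, and its constant is optimal. If the position feedback is saturated and its gains are low enough, hovering is reached exponentially from almost every initial state. With feedforward terms, a small saturation level and enough position damping, the same holds for every motion of the model that has bounded velocities and accelerations and whose thrust axis has a persistent vertical component. This last condition cannot be dropped.

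## I. Introduction

Aerial vehicles are expected to recover from large upsets and to follow demanding maneuvers. Geometric control suits both tasks because it is defined on the whole configuration manifold [2]. When moments produce no force, almost global position controllers [3] and global hybrid ones [4] are available.

Helicopters, tail-sitters, and multirotors with tilted or failed propellers lack this decoupling. Their moments enter the translational dynamics as *spurious forces*, which can make the system non-minimum phase.

Table I compares the results that account for these forces. Hauser *et al.* [5] and Koo and Sastry [6] design for the decoupled model and bound the error caused by a weak coupling. In the plane, the coupling disappears at the center of oscillation [7], and global stabilization is possible for strong coupling [8]. The same point is used for thrust-vectored vehicles [9], but the construction does not extend directly to a general body in space [10, Sec. 3.3]. Zhong *et al.* [11] report almost global tracking for quadrotors with tilted propellers. According to [1], that analysis is specific to four-rotor platforms.

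**Table I.** Results for vehicles with force–moment coupling.

| Work | Platform | Task | Stability result |
|---|---|---|---|
| [5], [6] | Weakly coupled VTOL, helicopter | Tracking | Bounded error |
| [8] | Planar VTOL | Hovering | Global |
| [11] | Tilted quadrotor | Tracking | Almost global |
| [12], [13] | Generic multirotor | Hovering | Experimental |
| [14] | Multirotor with removable coupling | Hovering | Local |
| [1] | Canonical model | Hovering | Local, under gain conditions (see Appendix B) |
| **This work** | Canonical model, any coupling | Hovering, admissible motions | Almost global and locally exponential, at low position gain |

For generic platforms, Michieletto, Ryll and Franchi proposed a hierarchical hovering law and tested it in flight [12], [13]. The proof in [14] needs additional actuation assumptions. The closest work to ours is that of Orelli, Mizzoni and Franchi [1], who introduce the canonical model used below and give Lyapunov conditions for local exponential stability of that law. Their domain has attitude errors below $\pi/2$ and small translational errors, and they leave tracking open. Moreover, their conditions as stated cannot all hold at once, as we show in Appendix B.

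Our contribution consists of three results, valid for every inertia and coupling matrix. As in [1], the gains are scalar and input limits are not considered.

1. With saturated, low-gain position feedback, the law stabilizes hovering almost globally, for any attitude gains and any position damping ratio. With feedforward, a small saturation level and enough damping, it does the same for every motion that is admissible in the sense of Definition 1 (Theorem 1).
2. Without saturation, the region of attraction contains any given compact subset of an open set of full measure, once the position gains are low enough (Corollary 1).
3. At hovering, the single inequality (19) gives local exponential stability. It is always feasible and its constant is optimal (Theorem 2).

The method combines classical tools: the attitude Lyapunov function of [2], nested saturations [15], time-scale separation [16], and averaging and small-gain arguments [17]. Two steps are specific to this problem. First, rotating a whole reference motion also rotates its spurious force. Since the mean total force balances the weight, a slow rotation steers the position whatever the coupling is. Second, the undesired attitudes form a continuum and are in feedback with the position, so the results of [18], [19] for isolated equilibria do not apply. We treat them with an invariant cone, in the manner of the Hadamard–Perron theorem [20].

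Section II presents the model and the controller, Section III the analysis, and Section IV the conclusions. The Appendix contains three auxiliary computations.

## II. Canonical Model and Control Law

### A. Aerial Rigid Body with Spurious Forces

Let $p,v\in\mathbb R^3$ be the position and velocity of the center of mass, $R\in SO(3)$ the attitude, and $\Omega$ the body angular velocity. The minimally actuated model of [1] is

$$
\begin{aligned}
\dot p&=v, & m\dot v&=-mge_3+R(au_f+Bu_\tau),\\
\dot R&=R\Omega^\times, & J\dot\Omega&=-\Omega\times J\Omega+Cu_\tau .
\end{aligned}\tag{1}
$$

Here $u_f\in\mathbb R$, $u_\tau\in\mathbb R^3$, $J=J^\top\succ0$, $a\neq0$, $C$ is invertible, and $B$ is arbitrary. Let $d=a/|a|$ be the preferential direction, and set

$$
\tau=Cu_\tau,\qquad T=|a|u_f+d^\top Bu_\tau,\qquad S=(I-dd^\top)BC^{-1}.
$$

Then $(T,\tau)$ is an equivalent input, and

$$
au_f+Bu_\tau=dT+S\tau,\qquad d^\top S=0. \tag{2}
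$$

We write $\gamma=\|S\|$ and $\bar J=\lambda_{\max}(J)$.

### B. Hovering and Reference Motions

**Definition 1.** Let $(p_r,v_r,R_r,\Omega_r)$ be a smooth solution of (1) on $t\ge0$ with inputs $(T_r,\tau_r)$. Put $b=R_rd$ and $b_3=e_3^\top b$. The solution is an *admissible reference* if

- **(R1)** $v_r,\dot v_r,\Omega_r,\dot\Omega_r$ are bounded;
- **(R2)** there are $L_0,\mu>0$ such that $\int_t^{t+L_0}b_3^2\ge\mu L_0$ for all $t\ge0$.

*Hovering* is the case of constant $p_r$ and $R_r$, with $b=e_3$, $T_r=mg$ and $\tau_r=0$.

**Remark II.1.** Condition (R2) follows from (R1) when $\sup|S\tau_r|<mg$. Indeed, the vertical force balance bounds the mean of $T_rb_3$ over long windows away from zero, and $T_r$ is bounded.

Admissible references can be far from hovering. Take any periodic attitude and thrust whose total force has nonzero mean. Replacing them by $R_0R(\lambda t)$ and $\lambda^2T(\lambda t)$ multiplies that mean by $\lambda^2R_0$, so it can be made equal to $mge_3$. The resulting motion is admissible unless $b_3\equiv0$.

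### C. Control Law

A *tilt map* is a smooth map $Q:\{|w|\le w_0\}\to SO(3)$, with $0<w_0<mg$, such that

$$
Q(0)=I,\qquad Q(w)e_3=f/|f|,\qquad f:=mge_3+w .
$$

Define the matrix $N(w)$ by $Q^\top\dot Q=(N(w)\dot w)^\times$.

The tilt map of [12], [1] is $Q(w)=R_w(f)R_w(mge_3)^\top$. Here $R_w(f)$ has third column $f/|f|$ and second column along $f\times\hat r_1$, for a fixed non-vertical unit heading $\hat r_1$. Any $w_0<mg|e_3\times\hat r_1|$ is allowed. For a horizontal heading, $N(0)=e_3^\times/(mg)$.

A *saturation of level* $\bar w\le w_0$ is a map $\sigma(s)=h(|s|)s/|s|$ on $\mathbb R^3$. The function $h$ is smooth and concave, with $h(r)=r$ on $[0,\bar w/2]$, $h'>0$ on $[0,2\bar w)$, and $h=\bar w$ on $[2\bar w,\infty)$. Let $P(s)=\int_0^{|s|}h$, so that $\nabla P=\sigma$. By concavity, $r/h(r)$ is nondecreasing and

$$
h'(|s|)I\preceq D\sigma(s)\preceq\frac{h(|s|)}{|s|}I\preceq I,\qquad
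\tfrac12|s|\,h(|s|)\le P(s)\le\tfrac12|s|^2. \tag{3}
$$

With $e_p=p-p_r$, $e_v=v-v_r$ and $\omega=\Omega-\Omega_r$, the controller is

$$
\begin{aligned}
w&=-\sigma\big(k_ve_v+\sigma(k_pe_p)\big),\qquad R_d=Q(w)R_r,\\
e_R&=\tfrac12[R_d^\top R-R^\top R_d]_\vee,\\
T&=d^\top R^\top\big(f+mQ(w)\dot v_r\big),\\
\tau&=\Omega\times J\Omega+J\dot\Omega_r-k_Re_R-k_\Omega\omega .
\end{aligned}\tag{4}
$$

The *unsaturated law* uses $w=-k_pe_p-k_ve_v$ instead. The two agree when $k_p|e_p|+k_v|e_v|\le\bar w/2$. At hovering, with the tilt map above, the unsaturated law is exactly the one analyzed in [1].

## III. Stability Analysis

**Problem 1.** Given any platform (1) and any admissible reference, find gains for which (4) makes the reference locally exponentially stable and attractive from almost every initial state.

We parametrize the position gains by

$$
k_v=m\epsilon,\qquad k_p=m\nu\epsilon^2, \tag{5}
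$$

so that the nominal damping ratio is $1/(2\sqrt\nu)$. Set

$$
x=k_pe_p,\quad y=k_ve_v,\quad \xi=\sigma(x),\quad s=y+\xi,\quad E=R_d^\top R .
$$

Then $w=-\sigma(s)$. At each time, $(p,v,R,\Omega)\mapsto(x,y,E,\omega)$ is a diffeomorphism.

For the analysis we lift $E$ to a unit quaternion $(q_0,q)$, so that $e_R=2q_0q$ and $\|E-I\|=2|q|$. The desired angular velocity is $\Omega_d=\Omega_r+\eta$, where $\eta=R_r^\top N(w)\dot w$. Since $\dot E=E\Omega^\times-\Omega_d^\times E$, the closed loop is

$$
\dot x=\nu\epsilon y,\qquad \dot y=\epsilon\,G(t,w,E,\omega), \tag{6}
$$

$$
\begin{aligned}
\dot q_0&=-\tfrac12q^\top(\omega-\eta),\\
\dot q&=q\times\Omega_r+\tfrac12q_0(\omega-\eta)+\tfrac12q\times(\omega+\eta),\\
J\dot\omega&=-2k_Rq_0q-k_\Omega\omega .
\end{aligned}\tag{7}
$$

Here $G=R(dT+S\tau)-F_r$, with $R=Q(w)R_rE$ and

$$
F_r=m(\dot v_r+ge_3)=R_r(dT_r+S\tau_r).
$$

Write $G=\Phi+\Delta$, where $\Phi(t,w)=G(t,w,I,0)$. At $E=I$ and $\omega=0$, equations (2) and (4) give $\tau=\tau_r$ and $T=T_r+(|f|-mg)b_3$. Hence

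$$
\Phi(t,w)=(Q(w)-I)F_r+(|f|-mg)\,b_3\,Q(w)b. \tag{8}
$$

The matrix $S$ does not appear in (8). At hovering, $\Phi=w$.

Since $|e_R|\le1$, we have $\frac{d}{dt}\frac12\omega^\top J\omega\le|\omega|(k_R-k_\Omega|\omega|)$. Thus $\omega$ and $G$ are bounded along each solution, and solutions exist for all future times. Moreover, $\omega$ enters the set

$$
\mathcal E=\{\omega:\ \omega^\top J\omega\le4\bar Jk_R^2/k_\Omega^2\}
$$

in finite time and stays there.

We measure the errors by

$$
z_1^2=|w|^2+|\xi|^2,\qquad z_2^2=|q|^2+|\omega|^2,\qquad z_R^2=|e_R|^2+|\omega|^2 .
$$

The letters $c$ and $M$ denote positive constants that may change from line to line. They may depend on the platform, the reference, $Q$, $\sigma$, $k_R$, $k_\Omega$ and $\nu$. They never depend on $\epsilon\in(0,1]$, on time, or on the solution.

By (R1), for $\omega\in\mathcal E$ the map $G$ is bounded and Lipschitz in $(w,q_0,q,\omega)$, uniformly in $t$. Also

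$$
|\Phi|\le K|w|,\qquad \|\partial_w\Phi\|\le K,\qquad |\Delta|\le Mz_2, \tag{9}
$$

where $K$ depends only on $m$, $g$, $Q$ and the reference.

### A. Desired Angular Velocity

The saturation makes the correction $\eta$ small regardless of the position and velocity errors.

**Lemma III.1.** *On the set $\{\omega\in\mathcal E\}$,*

$$
|\dot w|+|\eta|\le M\epsilon(z_1+z_2)\le M\epsilon. \tag{10}
$$

*On the same set, $\eta$, $\dot x$ and $\dot y$ are Lipschitz functions of $(x,y,q_0,q,\omega)$ with constant $M\epsilon$.*

*Proof.* From (6),

$$
\dot w=-\epsilon D\sigma(s)\big[G+\nu D\sigma(x)(s-\xi)\big].
$$

By (3), $\|D\sigma\|\le1$ and $\|D\sigma(s)\|\,|s|\le|w|$. Together with (9), this gives (10).

For $|s|\ge2\bar w$ the map $D\sigma$ is homogeneous of degree $-1$. Hence $\sigma$, $D\sigma$ and $s\mapsto s_iD\sigma(s)$, $i=1,2,3$, are bounded and globally Lipschitz. Since $s$ is Lipschitz in $(x,y)$, the entries of $\eta/\epsilon$ are sums of products of bounded Lipschitz functions. The claim for $\dot x$ and $\dot y$ follows from (6). ∎

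### B. Averaged Translational Force

At a given instant, $\Phi$ need not have a positive component along $w$. It does on average. For $L>0$ define

$$
\bar\Phi(t,w)=\frac1L\int_t^{t+L}\Phi(r,w)\,dr,\qquad
H(t,w)=\frac1L\int_t^{t+L}(t+L-r)\Phi(r,w)\,dr .
$$

Then

$$
\partial_tH=\bar\Phi-\Phi,\qquad |H|\le KL|w|,\qquad\|\partial_wH\|\le KL. \tag{11}
$$

**Lemma III.2.** *There are $L>0$, $\kappa\in(0,1]$ and $w^*\in(0,w_0]$, depending only on $m$, $g$, $Q$ and the reference, such that*

$$
w^\top\bar\Phi(t,w)\ge\kappa|w|^2\qquad\text{for } t\ge0,\ |w|\le w^*. \tag{12}
$$

*At hovering one can take $\kappa=1$ and $w^*=w_0$.*

*Proof.* The hovering case follows from $\Phi=w$. In general, write $w=w_h+w_3e_3$ with $w_h\perp e_3$. Taylor expansion gives

$$
mg(Qe_3-e_3)=w_h+O(|w|^2),\qquad |f|-mg=w_3+O(|w|^2),\qquad Q=I+O(|w|).
$$

By (8), uniformly in $t$,

$$
w^\top\Phi=mw^\top(Q-I)\dot v_r+|w_h|^2+w_3b_3\,b^\top w_h+w_3^2b_3^2+O(|w|^3).
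$$

Since $|b|=1$, the three middle terms sum to at least $\frac12(|w_h|^2+w_3^2b_3^2)$. If $L$ is a multiple of $L_0$, their mean is at least $\frac\mu2|w|^2$, because $\mu\le1$. The mean of $\dot v_r$ has norm at most $2\sup|v_r|/L$. Taking $L$ large and $w^*$ small gives (12) with $\kappa=\mu/4$. ∎

From now on we fix these constants and assume $\bar w\le w^*$ and $0<\nu<\nu^*$, where

$$
\Lambda=4+\frac{4(K+1)}{\kappa},\qquad
\nu^*=\begin{cases}\infty&\text{at hovering,}\\ \kappa/(6\Lambda^2)&\text{otherwise.}\end{cases} \tag{13}
$$

### C. Candidate Lyapunov Function

Consider the domain

$$
\mathcal D=\{\,|s|\le\Lambda\bar w,\ \ |q|^2\le\tfrac12,\ \ \omega\in\mathcal E\,\},
$$

which places no restriction on the position. On $\mathcal D$ we have $z_R\ge z_2$. We also have $|s|\le\Lambda|w|$, because $r/h(r)$ is nondecreasing and equals $\Lambda$ at $r=\Lambda\bar w$. Consequently $z_1^2$ is comparable to $|y|^2+|\xi|^2$ on $\mathcal D$.

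Let $V=V_1+V_2$, where

$$
V_1=\begin{cases}
\frac12|y|^2+\frac1\nu\int_0^{|x|}h(h(r))\,dr+c_1\xi^\top y&\text{at hovering,}\\[3pt]
P(x)+P(s)-\epsilon\,w^\top H(t,w)&\text{otherwise,}
\end{cases}
$$

$$
V_2=\tfrac12\omega^\top J\omega+2k_R|q|^2+c_2\,e_R^\top J\omega .
$$

**Lemma III.3.** *For small $c_1>0$ and all small $\epsilon$, the following hold on $\mathcal D$:*

$$
c\big(P(x)+|y|^2\big)\le V_1\le M\big(P(x)+|y|^2\big),\qquad
\dot V_1\le-c\epsilon z_1^2+M\epsilon z_2^2. \tag{14}
$$

*Proof.* By (3), $|\xi|^2\le2P(x)$.

*Hovering.* Since $r/2\le h(r)\le r$ on $[0,2\bar w]$, the integral in $V_1$ lies between $P(x)/2$ and $P(x)$. This gives the bounds on $V_1$ for small $c_1$.

The gradient of the integral is $\sigma(\xi)$, and $\dot y=\epsilon(-\sigma(\xi+y)+\Delta)$. Hence

$$
\dot V_1/\epsilon=-y^\top[\sigma(\xi+y)-\sigma(\xi)]
+c_1\big[\nu y^\top D\sigma(x)y-\xi^\top\sigma(\xi+y)\big]+(y+c_1\xi)^\top\Delta .
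$$

On $\mathcal D$ we have $|y|\le(\Lambda+1)\bar w$. By (3) and $h'(\bar w)>0$,

$$
y^\top[\sigma(\xi+y)-\sigma(\xi)]\ge|y|^2\int_0^1h'\big(\bar w+r(\Lambda+1)\bar w\big)\,dr=c|y|^2 .
$$

The bracket multiplying $c_1$ is at most $\nu|y|^2-\frac12|\xi|^2+|\xi||y|$. A small $c_1$, the bound (9) and Young's inequality give (14).

*General case.* On $\mathcal D$ we have $|s|^2/(2\Lambda)\le P(s)\le|s|^2/2$ and $|\epsilon w^\top H|\le M\epsilon|s|^2$. Since $s=y+\xi$, the bounds on $V_1$ follow.

By (6) and (11), the terms in $\Phi$ cancel:

$$
\dot V_1/\epsilon=-w^\top(\bar\Phi+\Delta)+\nu\big(\xi-D\sigma(x)w\big)^\top(s-\xi)-\dot w^\top H-w^\top\partial_wH\,\dot w .
$$

The factor of $\nu$ is at most

$$
-|\xi|^2+(\Lambda+1)|\xi||w|+\Lambda|w|^2\le-\tfrac12|\xi|^2+3\Lambda^2|w|^2 .
$$

Using (9)–(13), we obtain

$$
\dot V_1/\epsilon\le-\tfrac\kappa2|w|^2-\tfrac\nu2|\xi|^2+Mz_1(z_2+\epsilon z_1).
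$$

Young's inequality gives (14) for small $\epsilon$. ∎

**Lemma III.4.** *For small $c_2>0$, the following hold everywhere:*

$$
cz_2^2\le V_2\le Mz_2^2,\qquad \dot V_2\le-cz_R^2+M|\eta|^2. \tag{15}
$$

*Proof.* The bounds on $V_2$ follow from $|e_R|\le2|q|$. By (7),

$$
\tfrac{d}{dt}\,2|q|^2=e_R^\top(\omega-\eta),\qquad|\dot e_R|+|\dot\omega|\le M(z_R+|\eta|). \tag{16}
$$

Hence, with $M$ independent of $c_2\le1$,

$$
\dot V_2\le-k_\Omega|\omega|^2-c_2k_R|e_R|^2+Mc_2\big(|e_R||\omega|+|\omega|^2\big)+Mz_R|\eta| .
$$

For small $c_2$, the terms without $\eta$ form a negative definite quadratic form in $(|e_R|,|\omega|)$. Young's inequality completes the proof. ∎

### D. Solutions Starting Outside the Domain

We now show that almost every solution ends in $\mathcal D$. "Eventually" means for all times after some time that depends on the solution.

**Lemma III.5.** *There is $M_0$ such that, for all small $\epsilon$, every solution satisfies one of the following:*

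- *(a) eventually $z_2\le M_0\epsilon$;*
- *(b) eventually $|q_0|+|\omega|\le M_0\epsilon$.*

*Proof.* Consider times at which $\omega$ has already entered $\mathcal E$. By (10) and (15),

$$
\dot V_2\le-cz_R^2+M\epsilon^2. \tag{17}
$$

So $\dot V_2\le-\epsilon^2$ unless $z_R\le M_1\epsilon$, for a suitable $M_1$. Note that

$$
\min\{|q_0|,|q|\}\le|e_R|,\qquad \big|V_2-2k_R|q|^2\big|\le Mz_R^2 .
$$

Thus $z_R\le M_1\epsilon$ forces $V_2$ to be at distance less than $l:=M_2\epsilon^2$ from $0$ or from $2k_R$, for a suitable $M_2$. Therefore

$$
\dot V_2\le-\epsilon^2\quad\text{whenever}\quad V_2\in[l,2k_R-l]\cup[2k_R+l,\infty).
$$

If $V_2\le2k_R-l$ at some time, then eventually $V_2\le l$, which gives (a).

Otherwise, eventually $|V_2-2k_R|\le l$. Integrating (17) then gives $\int_t^{t+1}z_R^2\le M\epsilon^2$. By (10) and (16), $|\frac{d}{dt}z_R^2|\le M(z_R^2+\epsilon^2)$. Hence

$$
z_R(t)^2\le\int_t^{t+1}\Big(z_R^2+\big|\tfrac{d}{dt}z_R^2\big|\Big)\le M\epsilon^2 .
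$$

Since $V_2$ is within $l$ of $2k_R$, it follows that $q_0^2=1-|q|^2\le M\epsilon^2$. This is (b). ∎

**Lemma III.6.** *For all small $\epsilon$, every solution of type (a) eventually lies in $\mathcal D$.*

*Proof.* Only the bound on $s$ needs proof. Let $\tilde y=y+\epsilon H(t,w)$. By (11),

$$
\dot{\tilde y}=\epsilon(\bar\Phi+\tilde\Delta),\qquad\tilde\Delta=\Delta+\partial_wH\,\dot w .
$$

For small $\epsilon$ we have $|\tilde y-s|\le2\bar w$, and eventually $|\tilde\Delta|\le M\epsilon\le\kappa\bar w/2$.

Suppose $|\tilde y|\ge(\Lambda-2)\bar w$. Then $|s|\ge(\Lambda-4)\bar w\ge2\bar w$, so $w=-\bar ws/|s|$. By (12), $s^\top\bar\Phi\le-\kappa\bar w|s|$. Therefore

$$
\tilde y^\top\dot{\tilde y}/\epsilon\le-\tfrac12\kappa\bar w|s|+(2K+1)\bar w^2\le-\bar w^2 .
$$

Hence eventually $|\tilde y|\le(\Lambda-2)\bar w$, and then $|s|\le\Lambda\bar w$. ∎

**Lemma III.7.** *There is $\rho>0$ with the following property. For $\epsilon\le\rho$ and $t_1\ge0$, the set $\Sigma(t_1)$ of states at time $t_1$ whose solution satisfies $|q_0|+|\omega|\le\rho$ for all $t\ge t_1$ has measure zero.*

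*Proof.* Take $\rho\le\frac12$ so small that $|\omega|\le\rho$ implies $\omega\in\mathcal E$. The constants below do not depend on $\rho$.

Consider two lifted solutions starting in $\Sigma(t_1)$, the second marked by primes. Put

$$
\alpha=q_0-q_0',\quad\beta=\omega-\omega',\quad\zeta=(q-q',\,x-x',\,y-y'),\quad n^2=\alpha^2+|\beta|^2 .
$$

Let $\mathcal O$ denote any term of norm at most $M\rho(n+|\zeta|)$. By Lemma III.1, the differences $\eta-\eta'$, $\dot x-\dot x'$ and $\dot y-\dot y'$ are $\mathcal O$. Along both solutions, $q_0$, $\omega$ and $\eta$ have norm at most $M\rho$. Subtracting the two copies of (7) therefore gives

$$
\begin{aligned}
\dot\alpha&=-\tfrac12q^\top\beta+\mathcal O,\\
J\dot\beta&=-2k_R\alpha q-k_\Omega\beta+\mathcal O,\\
\dot q-\dot q'&=(q-q')\times\Omega_r+\tfrac12q\times\beta+\mathcal O .
\end{aligned}
$$

These identities do not require the solutions to be close to each other. The term in $\Omega_r$ is orthogonal to $q-q'$, so

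$$
\tfrac{d}{dt}|\zeta|^2\le|\zeta|n+M\rho(n^2+|\zeta|^2).
$$

Using $|q|^2\ge\frac12$, $|\dot q|\le M$ and Young's inequality, we also get

$$
\begin{aligned}
\tfrac{d}{dt}\big(2k_R\alpha^2-\tfrac12\beta^\top J\beta\big)&=k_\Omega|\beta|^2+n\mathcal O,\\
\tfrac{d}{dt}\big(-\alpha\,q^\top J\beta\big)&\ge\tfrac12k_R\alpha^2-M|\beta|^2+n\mathcal O .
\end{aligned}
$$

Define $U_0=2k_R\alpha^2-\frac12\beta^\top J\beta-c_3\alpha q^\top J\beta$ with a small fixed $c_3>0$. Then there are $c_4,M_4>0$ such that

$$
U_0\le M_4n^2,\qquad\dot U_0\ge3c_4n^2-M\rho(n^2+|\zeta|^2).
$$

Let $U=U_0-\vartheta|\zeta|^2$, where $\vartheta=\min\{k_R,c_4^2/M_4\}$. If $U\ge0$, then $\vartheta|\zeta|^2\le M_4n^2$, and so $\vartheta|\zeta|n\le c_4n^2$. For small $\rho$ we conclude that

$$
U\ge0\quad\Longrightarrow\quad\dot U\ge(2c_4-M\rho)n^2\ge\frac{c_4}{M_4}U .
$$

If $U(t_1)>0$, then $U$ grows without bound. This contradicts $U\le M_4n^2\le8M_4\rho^2$. Hence $U(t_1)\le0$ for every pair of points of the lifted set $\Sigma(t_1)$.

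Now write $(q_0,q)=(\sin\phi,\,u\cos\phi)$ with $|u|=1$ and $|\phi|<\pi/4$, and fix $(u,x,y,\omega)$. Two distinct points of this arc have $\beta=0$ and

$$
|\zeta|=|\cos\phi-\cos\phi'|\le|\sin\phi-\sin\phi'|=|\alpha| .
$$

For such a pair, $U\ge k_R\alpha^2>0$. Each arc therefore meets the lifted set in at most one point. That set is closed, so it has measure zero by Fubini's theorem. The same holds for its projection. ∎

### E. Stability of the Error System

The following theorem solves Problem 1.

**Theorem 1.** *Consider any platform (1), any admissible reference and any tilt map. Let $w^*$ and $\nu^*$ be given by Lemma III.2 and (13), so that $w^*=w_0$ and $\nu^*=\infty$ at hovering. Choose any $k_R,k_\Omega>0$, any saturation of level $\bar w\le w^*$, and any $\nu\in(0,\nu^*)$.*

*Then there is $\epsilon^*>0$ such that, for $0<\epsilon\le\epsilon^*$, the law (4) with gains (5) has the following properties.*

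1. *The reference is locally exponentially stable, uniformly in the initial time.*
2. *For every initial time $t_0\ge0$, the error $(e_p,e_v,R-R_r,\omega)$ tends to zero from an open set of initial states whose complement has measure zero. The convergence is exponential, with constants that may depend on the initial state.*

*Proof.* By (10), (14) and (15), for small $\epsilon$ we have on $\mathcal D$

$$
\dot V\le-c\epsilon z_1^2+M\epsilon z_2^2-cz_2^2+M\epsilon^2(z_1^2+z_2^2)\le-c\epsilon(z_1^2+z_2^2). \tag{18}
$$

Let $Z^2=|x|^2+|y|^2+z_2^2$. Since $R=Q(w)R_rE$, for fixed $\epsilon$ the quantity $Z$ is equivalent to the norm of the error.

Choose $r_1>0$, independent of $\epsilon$, such that $\{Z\le r_1\}$ lies in $\mathcal D$ and both saturations are inactive there. On this set, $cZ^2\le V\le MZ^2$ and $\dot V\le-c\epsilon V$. Hence there is $r_0>0$, independent of $\epsilon$, such that $Z(t_0)\le r_0$ implies

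$$
Z(t)\le\min\{r_1,\ MZ(t_0)e^{-c\epsilon(t-t_0)}\}\qquad\text{for all }t\ge t_0 .
$$

This proves 1). By continuous dependence on initial data, it also shows that the set of converging initial states is open.

A solution of type (a) eventually lies in $\mathcal D$, by Lemma III.6. From then on $V$ is nonincreasing, so $x$ is bounded. Along this solution $|x|$ is thus at most a constant multiple of $|\xi|$, and $V$ is comparable to both $z_1^2+z_2^2$ and $Z^2$. By (18), $Z$ decays exponentially.

Finally, take $\epsilon^*$ so small that $\max\{1,M_0\}\epsilon^*\le\rho$. A solution of type (b) then lies in $\Sigma(k)$ at some integer time $k\ge t_0$. The flow from $t_0$ to $k$ is a diffeomorphism onto its image. By Lemma III.7, the initial states of type (b) therefore lie in a countable union of null sets. Lemma III.5 now gives 2). ∎

**Remark III.1.** No continuous time-invariant feedback stabilizes hovering globally [21], so the exceptional set cannot be removed within that class. Condition (R2) cannot be dropped either. Appendix C gives a reference satisfying (R1) that no $C^1$ state feedback stabilizes exponentially.

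We next remove the saturation. Let $\mathcal A$ be the set of pairs $(E,\omega)$ at time $t_0$ from which the attitude system (7), with $\eta\equiv0$, converges to $(I,0)$.

**Corollary 1.** *In the setting of Theorem 1, the set $\mathcal A$ is open and has full measure. Let $\mathcal K\subset\mathbb R^6\times\mathcal A$ be compact. For all sufficiently small $\epsilon$, depending on $\mathcal K$, the unsaturated law drives the error exponentially to zero from every initial state with $(e_p,e_v,R_r^\top R,\omega)\in\mathcal K$.*

*Proof.* The proofs of Lemmas III.4, III.5 and III.7 apply to (7) with $\eta\equiv0$, after deleting $x$ and $y$. In this case $V_2$ is nonincreasing, and it decays exponentially once it is small. Hence $\mathcal A$ is open and has full measure. By Dini's theorem, there is $t_1$ such that $z_2(t_1)\le r_0/2$ for all these attitude solutions with data from $\mathcal K$.

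Now apply the saturated law from $\mathcal K$. The bounds on $\omega$ and $G$ are uniform over $\mathcal K$ and $\epsilon$. By (5), (6) and the formula for $\dot w$, the signals $x$, $y$ and $\eta$ are $O(\epsilon)$ on $[t_0,t_1]$. Also $E(t_0)=R_r^\top R+O(\epsilon)$.

Gronwall's inequality gives $Z(t_1)\le r_0/2+O(\epsilon)\le r_0$ for small $\epsilon$. The solution therefore converges exponentially and never activates a saturation. It is thus also the solution of the unsaturated law. ∎

The threshold $\epsilon^*$ is not given in closed form. For local stability of hovering, the problem posed in [1], a closed-form condition is available.

**Theorem 2.** *Consider any platform (1) at hovering, under the saturated or unsaturated law with positive gains. Let $n_Q=mg\|N(0)\|$, which equals $1$ for the tilt map of [1] with horizontal heading. Hovering is locally exponentially stable if*

$$
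n_Q\left(\frac{k_v}{m}+\frac{k_p}{k_v}\right)\left(\frac{k_\Omega}{k_R}+\frac{\bar J}{k_\Omega}+\frac{\gamma\bar Jk_R}{mg\,k_\Omega}\right)<1. \tag{19}
$$

*For any $k_R,k_\Omega,\nu>0$, the gains (5) satisfy (19) for small $\epsilon$. The statement becomes false if $1$ is replaced by a larger constant.*

*Proof.* Write $R=R_r\exp(\theta^\times)$ and $R_d=R_r\exp(\theta_d^\times)$. The linearized closed loop is

$$
\begin{aligned}
m\ddot e_p&=w+\Delta, & w&=-k_pe_p-k_v\dot e_p,\\
J\ddot\theta+k_\Omega\dot\theta+k_R\theta&=k_R\theta_d, & \theta_d&=R_r^\top N(0)w,
\end{aligned}
$$

with $\Delta=R_r\big[mg(\theta-\theta_d)\times d+SJ\ddot\theta\big]$.

Consider a solution proportional to $e^{\lambda t}$ with $\operatorname{Re}\lambda\ge0$. The matrix $Y=J\lambda^2+(k_\Omega\lambda+k_R)I$ is invertible, and

$$
\lambda w=-\frac{\lambda(k_v\lambda+k_p)}{m\lambda^2+k_v\lambda+k_p}\,\Delta,
$$

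$$
\theta-\theta_d=-Y^{-1}(J\lambda+k_\Omega I)\,\lambda\theta_d,\qquad
J\lambda^2\theta=k_RJ\lambda Y^{-1}\,\lambda\theta_d .
$$

Diagonalize $J$ orthogonally and apply Appendix A. This gives

$$
|\lambda w|\le\Big(\frac{k_v}m+\frac{k_p}{k_v}\Big)|\Delta|,\qquad
|\Delta|\le n_Q\Big(\frac{k_\Omega}{k_R}+\frac{\bar J}{k_\Omega}+\frac{\gamma\bar Jk_R}{mg\,k_\Omega}\Big)|\lambda w| .
$$

By (19), $\Delta=0$. Then $e_p=0$, $\theta_d=0$ and $\theta=0$. The linearization is therefore Hurwitz, which proves local exponential stability. Feasibility follows from $k_v/m+k_p/k_v=(1+\nu)\epsilon$.

For optimality, take $J=jI$, $d=e_3$, $R_r=I$, $S=\gamma e_3^\times$ and a horizontal heading. Each horizontal channel has characteristic polynomial

$$
m\lambda^2(j\lambda^2+k_\Omega\lambda+k_R)+k_R(k_v\lambda+k_p)\Big(1-\frac{\gamma j}{mg}\lambda^2\Big).
$$

Fix $\delta>0$, and set $k_v=(1+\delta)m^2gk_\Omega/(\gamma jk_R)$ and $k_p=\delta k_v^2/m$. The coefficient of $\lambda^3$ is $-\delta mk_\Omega<0$, so hovering is unstable. As $\gamma\to\infty$, the left side of (19) tends to $(1+\delta)^2$, and $\delta$ is arbitrary. ∎

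**Remark III.2.** The example shows that, for fixed attitude gains, some upper bound on the position gains is necessary. A related planar bandwidth limit is computed in [10, Sec. 3.6].

## IV. Conclusions

For the canonical model with unconstrained inputs, no spurious force prevents almost global stabilization. A saturated, low-gain version of the geometric law of [12] stabilizes hovering and, with feedforward, every admissible reference. Local stability of the original hovering law can be certified by the single inequality (19).

Three questions remain open. The guaranteed convergence rate is only of order $\epsilon$, and faster almost global designs are of interest. Actuator limits, including the sign of the thrust, have not been treated. Finally, the reference must solve the full model, and computing such a solution for a prescribed position trajectory is a separate inversion problem.

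## Appendix

### A. Bounds for Second-Order Transfer Functions

Let $\Pi(\lambda)=a_2\lambda^2+a_1\lambda+a_0$ have positive coefficients. For $\operatorname{Re}\lambda\ge0$,

$$
\Big|\frac{\lambda}{\Pi}\Big|\le\frac1{a_1},\qquad
\Big|\frac{a_2\lambda+a_1}{\Pi}\Big|\le\frac{a_1}{a_0}+\frac{a_2}{a_1},\qquad
\Big|\frac{\lambda(a_1\lambda+a_0)}{\Pi}\Big|\le\frac{a_1}{a_2}+\frac{a_0}{a_1}.
$$

All three are clear at $\lambda=0$. The first follows from $\operatorname{Re}(\Pi/\lambda)\ge a_1$. The third follows from the second by replacing $\lambda$ with $1/\lambda$ and exchanging $a_0$ and $a_2$.

For the second, rescale so that $a_0=a_2=1$. By the maximum principle it suffices to take $\lambda=\pm i\sqrt r$ with $r\ge0$. Then

$$
(a_1+a_1^{-1})^2|\Pi|^2\ge a_1^2(1-r)^2+(1+2a_1^2)r\ge a_1^2+r=|\lambda+a_1|^2 .
$$

### B. The Gain Conditions of [1]

This subsection uses the notation of [1]. The first hypothesis of [1, Theorem 1] gives $0\le c_1<k_v$, $c_2>0$ and $W_1\succeq0$. The second is

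$$
\|W_{12}+W_{21}\|^2<4\lambda_{\min}(W_1)\lambda_{\min}(W_2). \tag{20}
$$

We show that these are incompatible for every platform. Put $u=c_2/\bar J$. The definitions of the four $2\times2$ matrices in [1], where $\alpha\ge1/(m^2g)$, give

$$
(W_{12}+W_{21})_{11}\ge\frac{k_Rk_pk_v}{m^2g},\qquad(W_{12}+W_{21})_{21}\ge mg,\qquad(W_1)_{11}\le\frac{k_pk_v}m,
$$

$$
(W_2)_{11}\le uk_R,\qquad(W_2)_{22}\le k_\Omega,\qquad|(W_2)_{12}|\ge\tfrac12uk_\Omega .
$$

The left side of (20) is at least the squared norm of the first column, hence at least $2k_Rk_pk_v/m$.

If (20) holds, then $\ell=\lambda_{\min}(W_2)>0$. Since $W_2-\ell I\succeq0$, and $t-\ell\le t^2/(4\ell)$ for all real $t$,

$$
\frac{u^2k_\Omega^2}{4}\le(uk_R-\ell)(k_\Omega-\ell)\le\frac{u^2k_R^2k_\Omega^2}{16\ell^2}.
$$

Thus $\ell\le k_R/2$. The right side of (20) is then at most $2k_Rk_pk_v/m$, a contradiction.

### C. A Reference That Violates (R2)

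Let $J=\operatorname{diag}(J_1,J_2,J_3)$ with $J_2>J_1$. Take $d=e_3$, $u=(e_1+e_2)/\sqrt2$ and $S=\gamma ue_3^\top$ with $\gamma>0$. Choose $\varpi$ such that $\frac12\gamma(J_2-J_1)\varpi^2=mg$.

Then $v_r=0$, $\Omega_r=\varpi u$, $R_ru=e_3$, $T_r=0$ and $\tau_r=(mg/\gamma)e_3$ define a solution of (1) that satisfies (R1). The vehicle spins with a horizontal thrust axis, and the spurious force carries its weight.

Linearize with $R=R_r\exp(\theta^\times)$, so that $\dot\theta=\delta\Omega-\Omega_r\times\theta$. For every variation of the inputs,

$$
m\,\delta\dot v_3=\gamma\,\delta\tau_3=\gamma J_3\,\delta\dot\Omega_3+\gamma(J_2-J_1)\varpi\,u^\top\dot\theta .
$$

Hence $m\,\delta v_3-\gamma J_3\,\delta\Omega_3-\gamma(J_2-J_1)\varpi\,u^\top\theta$ is conserved.

Suppose a $C^1$ state feedback, possibly time-varying, made this reference locally exponentially stable. Differentiating the flow with respect to the initial state would show that all solutions of the linearized closed loop tend to zero. The conserved quantity rules this out.
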